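# Polynomial and Exponential Oscillation Periods of Fully-Connected Binary Neural Networks with a Fixed Number of Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network made of a few homogeneous populations is usually regarded as a low-dimensional system. Fasoli, Cattani and Panzeri studied such a network, with binary neurons, synchronous updating, full connectivity and no self-connections. For one excitatory and one inhibitory population, they observed no period larger than 4. In this article we determine how far this simplicity extends in the zero-noise limit. We prove that 4 is indeed the maximum when each population receives a single stimulus. When the stimuli may differ between neurons, the longest period of their network is $\Theta(N^2)$, where $N$ is the network size. If we also split the excitatory population in two and change the weights by an arbitrarily small fixed amount, the period can reach $2^{\Theta(N)}$. More generally, for a fixed number of populations obeying Dale's law, the longest period is exponential if there are at least three populations of which at least two are excitatory, and polynomial otherwise. Deciding whether a state lies on an oscillation is PSPACE-complete in the first case, and takes polynomial time in the second. Exponential periods require a fine resolution: for bounded weights, the membrane potentials must come within $O(N^{-2})$ of the threshold, and this order is attained.

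## 1 Introduction

Models of cortical circuits commonly divide the neurons into a few excitatory and inhibitory populations, with one synaptic weight for each ordered pair of populations. In [1], Fasoli, Cattani and Panzeri calculated the bifurcation diagram of a finite binary network of this kind. They reported that its fully-connected two-population version never showed periods above 4, and they associated longer periods with more complicated topologies and heterogeneous weights (SubSec. (S3.2) of [1]). They left to future work the problem of finding oscillations efficiently. In [2], Fasoli and Panzeri developed exponential-time searches for general networks and a faster method for sparse ones.

Periods are well understood at two extremes. In [3], Goles and Olivos proved that every periodic orbit of a synchronously updated binary threshold network with symmetric weights has period 1 or 2. In [4], Muscinelli et al. obtained period $2^N$ by tuning asymmetric weights individually. Threshold networks with freely designed connections can also simulate space-bounded computations [5, 6].

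Less is known in between. In [7], Kumar et al. obtained noise-resistant oscillations of period $\exp(\Omega(\sqrt N/\log N))$ from homogeneous blocks, but their number of blocks diverges with $N$. Heterogeneous thresholds have been studied in random networks [8], and in well-mixed populations of conformist and anti-conformist agents [9, 10]. We know of no earlier superpolynomial period, or hardness result, for the model of [1] with a bounded number of populations.

The obstacle is that such a network seems to have nowhere to store information. If self-connections were included, the next state would depend only on the numbers of active neurons in the populations, and every period would be polynomial. Removing them changes each membrane potential by only $O(1/N)$. In this work we find exactly for which numbers of excitatory and inhibitory populations this small term can produce exponential periods.

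We define the model in Sec. (2). In SubSec. (3.1) we prove the observation of [1]. In SubSecs. (3.2) and (3.3) we allow neuron-specific stimuli, and obtain quadratic and exponential periods for two and three populations, respectively. In SubSec. (3.4) we give the complete classification and its algorithmic consequences, while in SubSec. (3.5) we relate the period to the distance of the potentials from the threshold. To conclude, in Sec. (4) we discuss the scope of the results.

## 2 Materials and Methods

We consider $N\ge2$ neurons, divided into $\mathfrak P$ nonempty populations of sizes $N_0,\ldots,N_{\mathfrak P-1}$. We call $\alpha(i)$ the population of the $i$th neuron, and we write $[\,\cdot\,]$ for the indicator of a condition. In the zero-noise limit, the fully-connected model of [1] reads:

$$
V_i(t+1)=\frac1{N-1}\sum_{j\ne i}J_{\alpha(i)\alpha(j)}\,\nu_j(t)+I_i,\qquad \nu_i(t)=[V_i(t)>\theta].\tag{1}
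$$

Here $V_i$ is the membrane potential, $\nu_i$ the firing rate, and $I_i$ a stimulus that is constant in time. Neuron-specific firing thresholds can be absorbed into the stimuli.

A population $\beta$ is *excitatory* if $J_{\alpha\beta}>0$ for all $\alpha$, and *inhibitory* if $J_{\alpha\beta}<0$ for all $\alpha$. The network obeys *Dale's law* if each population is of one of these kinds. The *reference network* has two populations $E,I$ and the weights $J^{EI}$ of Tab. (1), which are those used in [1].

An *oscillation* is a periodic solution of Eq. (1), stationary states included. Its minimal period $\mathcal T$ equals the number of distinct states it visits. It has *margin* $\gamma$ if $|V_i(t)-\theta|\ge\gamma$ for all $i$ and $t$.

Let $k_\alpha(t)$ be the number of active neurons in population $\alpha$. We define the *fields* $h_\alpha=\sum_\beta J_{\alpha\beta}k_\beta$ and the *levels* $\vartheta_i=(N-1)(\theta-I_i)$. Choosing the stimuli is equivalent to choosing the levels, and for $i$ in population $\alpha$, Eq. (1) becomes:

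$$
\nu_i(t+1)=\big[\,h_\alpha(t)-J_{\alpha\alpha}\nu_i(t)-\vartheta_i>0\,\big].\tag{2}
$$

The *window* of population $\alpha$ at time $t$ is the interval between $h_\alpha(t)$ and $h_\alpha(t)-J_{\alpha\alpha}$, closed on the left and open on the right. A neuron whose level is below the window fires at the next step, and one whose level is above it does not. Inside the window, a neuron flips its state if $J_{\alpha\alpha}>0$ and keeps it if $J_{\alpha\alpha}<0$.

$$
\boxed{\begin{gathered}
J^{EI}=\begin{bmatrix}80&-70\\70&-80\end{bmatrix}\\[6pt]
J^{EEI}=\begin{bmatrix}80+\frac\epsilon\lambda&80&-70+\frac\epsilon8\\[2pt]80-\frac\epsilon\lambda&80&-70-\frac\epsilon8\\[2pt]70-\frac{150}\lambda&70&-80\end{bmatrix},\qquad
J^{EEE}=\begin{bmatrix}80+\frac\epsilon\lambda&80&70-\frac\epsilon8\\[2pt]80-\frac\epsilon\lambda&80&70+\frac\epsilon8\\[2pt]90+\frac{150}\lambda&90&60\end{bmatrix}
\end{gathered}}
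$$

**Table 1.** Population weights used in this article. They obey Dale's law for $\lambda\ge3$ and $0<\epsilon\le1$.

## 3 Results

In this section we state the results and describe the mechanisms behind them. The complete proofs are in the Supplementary Materials.

### 3.1 One Stimulus per Population

We start from the setting of the bifurcation diagrams of [1], where an elementary argument suffices (see Sec. (S1)).

**Theorem 1.** *For any real weights and any population sizes, if the stimuli are equal within each population then $\mathcal T\le2^{\mathfrak P}$.*

This includes the oscillations that break the symmetry within a population. For two populations it gives $\mathcal T\le4$, and an oscillation of period 4 is exhibited in [1].

### 3.2 Polynomial Periods

From now on, each neuron may receive its own stimulus. In Secs. (S2) and (S3) we prove the following bounds.

**Theorem 2.** *If $J_{\alpha\alpha}>0$ for at most one population, then for arbitrary stimuli:*

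$$
\mathcal T\le(4+2\log_2N)\prod_\alpha(N_\alpha+1).\tag{3}
$$

*In the reference network, $\mathcal T\le10(N_E+1)(N_I+1)$. Conversely, if $n\ge2$ is an integer and $N_E,N_I\ge783n$, then for some stimuli the reference network has an oscillation of period $n(n+3)$.*

The longest period of the reference network is therefore $\Theta(N^2)$.

The upper bound requires more than counting the values of $(k_\alpha)$, because the excitatory window can contain exponentially many patterns with the same number of active neurons. However, changing $k_E$ by one displaces the window by its whole length. A neuron can therefore remain in the window for at most one outcome of the next count. Reading the stored pattern erases it, and the proof quantifies this loss.

### 3.3 Exponential Periods with Three Populations

Our main construction is given in Sec. (S4).

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $\lambda\ge3$ be integers, and let $N_0,N_1,N_2\ge C\lambda m$. Then there is $\epsilon\in[1/(Cm),1/m]$ such that, for each of the matrices $J^{EEI}$ and $J^{EEE}$, some stimuli produce an oscillation with:*

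$$
\mathcal T\ge2^m\qquad\text{and margin}\qquad\gamma=\frac{\epsilon}{2N}.\tag{4}
$$

*These stimuli differ by at most $Cm/N$ within the union of populations 0 and 1, and by at most $Cm/N$ within population 2.*

Populations 0 and 1 store complementary copies of the same bits. Their contributions to the fields nearly cancel, so a bit can be read while the excitatory windows move by only a fraction $O(1/m)$ of their length. The neurons inside these windows then serve as the tape of a Turing machine.

The matrix $J^{EEI}$ is a perturbation of the reference network, in which the excitatory neurons are split into two groups. Let $N_E=N_I=N/2$ and fix $\Delta\in(0,1)$. We take $\lambda=\lceil150/\Delta\rceil$ and $m=\lceil c\Delta N\rceil$, with a small absolute constant $c>0$. For large $N$, Theorem 3 then shows that changing the weights and stimuli by at most $\Delta$ raises the longest period from at most 4 to at least $2^{c\Delta N}$. The topology is unchanged, and only nine population weights are used.

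### 3.4 Classification and Complexity of the Oscillations

Before the range of stimuli of an oscillation can be calculated by the method of [1, 2], the oscillation must be found. We call *periodicity problem* the task of deciding, from the population structure, rational parameters and a state $\boldsymbol\nu$, whether $\boldsymbol\nu$ lies on an oscillation. In Sec. (S5) we prove the following dichotomy.

**Theorem 4.** *Fix the number $\mathfrak P$ of populations and the number $\mathfrak P_E$ of excitatory ones, and assume Dale's law. Let $\mathcal T_{\max}(N)$ be the longest period over all population sizes with sum $N$, all weights and all stimuli.*

1. *If $\mathfrak P_E\le1$ or $\mathfrak P\le2$, then $\mathcal T_{\max}(N)=O(N^{\mathfrak P}\log N)$, and the periodicity problem can be solved in polynomial time.*
2. *If $\mathfrak P_E\ge2$ and $\mathfrak P\ge3$, then $\mathcal T_{\max}(N)=2^{\Theta(N)}$, and the periodicity problem is PSPACE-complete.*

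Thus three excitatory populations suffice for exponential periods. One excitatory population does not suffice, together with any fixed number of inhibitory ones.

### 3.5 Period and Noise Tolerance

The learning rule of [1] protects a transition against Gaussian noise of intensity $\sigma$ by imposing the margin $\sqrt2K\sigma$, with $K$ large. In Secs. (S1) and (S5) we determine how a margin limits the period.

**Theorem 5.** *For any real weights and stimuli, an oscillation with margin $\gamma>0$ satisfies:*

$$
\mathcal T\le\prod_\alpha\left((N_\alpha+1)\,2^{\,2+\frac{|J_{\alpha\alpha}|}{2(N-1)\gamma}}\right).\tag{5}
$$

*In case 2 of Theorem 4, restrict the weights to $|J_{\alpha\beta}|\le100$. For large $N$ and $0<\gamma\le1/(N\ln N)$, the longest period with margin $\gamma$ is then $2^{\Theta(\min\{N,\,1/(N\gamma)\})}$, with constants that depend only on $\mathfrak P$.*

For bounded weights and fixed $\mathfrak P$, a period $2^{\Omega(N)}$ therefore requires $\gamma=O(N^{-2})$, and Theorem 3 attains this order.

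If Gaussian noise of intensity $\sigma$ is added to Eq. (1), a union bound shows that the probability of leaving the oscillation within $t$ steps is at most $Nt\,e^{-\gamma^2/(2\sigma^2)}$. For $\sigma\le N^{-3}$, the noisy network thus completes the whole oscillation of Theorem 3 with probability tending to one.

## 4 Discussion

We showed that the short periods observed in [1] depend on the equality of the stimuli within each population. Once this equality is relaxed, the same weights support quadratic periods, and an arbitrarily weak splitting of the excitatory population supports exponential ones.

Unlike the constructions in [4, 7], ours uses a connectivity described by nine numbers and three population sizes. The program of the simulated machine is written in the constant stimuli. Its memory is due to the missing self-connections, a term that disappears from the mean-field equations of [1]. Unless $\mathrm P=\mathrm{PSPACE}$, the searches of [1, 2] cannot be replaced by a polynomial-time test of periodicity for arbitrary stimuli, even with three populations.

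Our constructions use synchronous updating, tuned stimuli and prepared initial states. We make no claim about typical stimuli or basins of attraction, and we did not optimize the constants. For one excitatory and one inhibitory population with arbitrary weights, we leave open whether the logarithm in Eq. (3) is necessary.

---

# Supplementary Materials

## Structure of the Supplementary Materials

In Sec. (S1) we prove Theorem 1 and Eq. (5). In Secs. (S2) and (S3) we prove the upper and lower bounds of Theorem 2. In Sec. (S4) we prove Theorem 3, and in Sec. (S5) we complete Theorems 4 and 5. Auxiliary notation is local to each section.

## S1 Neurons with Equal or Close Stimuli

We fix an oscillation and extend it to all $t\in\mathbb Z$. By periodicity, a property that is always passed on from time $t$ to time $t+1$ holds either at all times or at none.

If two neurons of one population have the same level, Eq. (2) preserves the equality of their states. Hence they are always equal or always opposite. Under the hypothesis of Theorem 1, one neuron from each population therefore determines the whole state along the oscillation, so $\mathcal T\le2^{\mathfrak P}$. ∎

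Now let the stimuli be arbitrary and let the margin be $\gamma$. We cut the real line into half-open bins of length $2(N-1)\gamma$. Suppose that two neurons of one population have levels in the same bin and equal states at time $t$. Their potentials at time $t+1$ differ by less than $2\gamma$, so they lie on the same side of $\theta$. Again, the two neurons are always equal or always opposite.

The counts $k_\alpha(t)$ determine the windows, and the next state of all neurons outside them. The rest of $\boldsymbol\nu(t+1)$ is determined by one bit for each population and each bin that meets its window. The window of population $\alpha$ meets at most $2+|J_{\alpha\alpha}|/(2(N-1)\gamma)$ bins. Counting the possible values of $\boldsymbol\nu(t+1)$ gives Eq. (5). ∎

## S2 Upper Bound with One Self-Exciting Population

Throughout this section we fix an oscillation.

### S2.1 Populations with $J_{\alpha\alpha}\le0$

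Let $i,j$ belong to such a population, with $\vartheta_i\le\vartheta_j$. Eq. (2) preserves the inequality $\nu_i\ge\nu_j$. So either it always holds, or $(\nu_i,\nu_j)=(0,1)$ at all times.

Consequently, if we order the non-constant neurons by level, the active ones always form an initial segment. The count $k_\alpha(t)$ then determines the state of the population along the oscillation. If all populations are of this kind, Eq. (3) follows.

### S2.2 Words of Population Counts

Suppose now that exactly one population, $E$, has $J_{EE}>0$. Let $\boldsymbol l(t)$ be the vector of the other counts, which takes at most $\Lambda=\prod_{\alpha\ne E}(N_\alpha+1)$ values. We call $s_t=(k_E(t),\boldsymbol l(t))$ the *symbol* at time $t$. Let $A(s)$ be the set of neurons of $E$ whose levels lie in the window determined by $s$. We use two facts.

* **(a)** The symbol $s_t$ determines $\boldsymbol l(t+1)$, by SubSec. (S2.1) and Eq. (2).
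* **(b)** Distinct symbols with the same $\boldsymbol l$ have disjoint sets $A(s)$. Indeed, their windows have length $J_{EE}$ and are shifted by a nonzero integer multiple of $J_{EE}$.

Let $T$ be the minimal period of the sequence of symbols. A neuron of $E$ that is always in the window has period 2. Any other neuron of $E$ forgets its state whenever it is outside the window, so its state is determined by the past symbols and is $T$-periodic. The other populations are $T$-periodic by SubSec. (S2.1). Therefore $\mathcal T\le2T$.

We estimate $T$ by counting right extensions, as is customary in combinatorics on words [11]. A *word* is a nonempty finite block $w=s_t\cdots s_{t+r-1}$ that occurs in the sequence, and $d(w)$ is the number of symbols that follow its occurrences. When $r$ increases by one, the number of words of length $r$ increases by $\sum_{|w|=r}(d(w)-1)$. For large $r$ this number equals $T$, so:

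$$
T\le(N_E+1)\Lambda+\sum_w\big(d(w)-1\big).\tag{S1}
$$

Let $A(w)$ be the intersection of the sets $A(s)$ over the symbols of $w$. Suppose that $w$ has length $r$ and starts at time $t$. The neurons of $A(w)$ flip $r$ times, while the states of the other neurons of $E$ at time $t+r$ are determined by $w$. Thus:

$$
k_E(t+r)=c_w+(-1)^r\sum_{i\in A(w)}\nu_i(t),\tag{S2}
$$

where $c_w$ depends only on $w$. By (a), $d(w)$ is the number of values taken by the sum in Eq. (S2) over the occurrences of $w$. In particular, $d(w)-1\le|A(w)|$.

For $r\ge2$, let $w^-$ be $w$ without its last symbol. By Eq. (S2) applied to $w^-$, the sum of $\nu_i(t)$ over $A(w^-)$ is the same for all occurrences of $w$. The sum over $A(w)$ is then determined by the sum over $A(w^-)\setminus A(w)$, so:

$$
d(w)-1\le\min\big\{|A(w)|,\ |A(w^-)|-|A(w)|\big\}\le|A(w)|\log_2\frac{|A(w^-)|}{|A(w)|}.\tag{S3}
$$

The last expression is read as zero if $A(w)$ is empty. We used $\min\{x,1-x\}\le x\log_2(1/x)$, which is clear on $(0,\frac12]$ and follows from concavity on $[\frac12,1]$.

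### S2.3 Summation over the Words

We sum Eq. (S3) by a version of the "smaller half" argument [12]. Call two neurons of $E$ *equivalent* if they belong to the same sets $A(s)$, and let $n_i$ be the size of the class of $i$. Let $\kappa\ge1$ bound the number of classes in any one set $A(s)$.

Fix a first symbol $s$ and a neuron $i\in A(s)$. By (a) and (b), every word has at most one extension $w$ by a single symbol with $i\in A(w)$. The words that start with $s$ and satisfy $i\in A(w)$ therefore form a single chain. Along it, the logarithms in Eq. (S3) telescope, and $|A(w)|\ge n_i$. Hence:

$$
\sum_{w\text{ starting with }s}\big(d(w)-1\big)\le|A(s)|+\sum_{i\in A(s)}\log_2\frac{|A(s)|}{n_i}\le|A(s)|\,(1+\log_2\kappa).
$$

The last step holds because a distribution on at most $\kappa$ classes has entropy at most $\log_2\kappa$. By (b), $\sum_s|A(s)|\le N_E\Lambda$. Then Eq. (S1) gives:

$$
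\mathcal T\le2T\le(4+2\log_2\kappa)(N_E+1)\Lambda.
$$

We can always take $\kappa=N$, which proves Eq. (3). In the reference network the windows have length 80 and their endpoints are multiples of 10. There we can take $\kappa=8$, which gives the factor 10. ∎

## S3 A Quadratic Period in the Reference Network

### S3.1 A Cycle of Integer Points

To a point $(k,l)\in\mathbb Z^2$ we associate $u=8k-7l$ and $v=7k-8l$. We construct a cycle along which the next $k$ is a nondecreasing function of $u$, and the next $l$ is a nondecreasing function of $v$.

The cycle consists of stages $r=1,\ldots,n$. The stage after $r$ is $r'=r+1$ if $r<n$, and $r'=1$ if $r=n$. In stage $r$, for $y=0,\ldots,r-1$ in turn and with $x=n-r+1+y$, we visit the two points:

$$
\text{(a)}\ \ (x,\,y),\qquad\text{(b)}\ \ (8x-7y-16n,\ 7x-8y-32n).
$$

We finish the stage with:

$$
\text{(c)}\ \ (24n,\,r),\qquad\text{(d)}\ \ (40n+g_r,\ 32n+f_r).
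$$

Here $g_r=f_r=15(n-r-1)$ for $r<n$, while $g_n=-6(n-1)$ and $f_n=-9(n-1)$. Both sequences are nonincreasing, and $8g_r-7f_r=15(n-r')$. Substitution gives:

| Type | $u$ | next $k$ | $v$ | next $l$ |
|---|---|---|---|---|
| (a) | in $[-8n,8n]$ | $u-16n$ | in $[-8n,8n]$ | $v-32n$ |
| (b) | $96n+15x$ | $x+1$ if $x<n$; $24n$ if $x=n$ | $144n+15y$ | $y+1$ |
| (c) | $192n-7r$ | $40n+g_r$ | $168n-8r$ | $32n+f_r$ |
| (d) | $96n+15(n-r')$ | $n-r'+1$ | in $[9n,54n]$ | $0$ |

In order of increasing $u$, we meet type (a), then types (b) and (d), which follow the same rule, and then type (c). In order of increasing $v$, we meet (a), (d), (b), (c). In both cases the next coordinate is nondecreasing, within each group and from one group to the next.

The cycle is thus an orbit of $(k,l)\mapsto(G(u),F(v))$, for nondecreasing integer functions with values in $[-24n,55n]$ and $[-40n,47n]$, respectively. Points of different types have different $(u,v)$, and points of the same type are distinct by construction. The period is therefore $\sum_{r=1}^n(2r+2)=n(n+3)$.

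### S3.2 Realization by Neurons

We write $G(u)=G_0+\sum_\tau[u>\tau]$, where $\tau$ runs over a list of at most $79n$ half-integers, with repetitions allowed. Similarly, we write $F(v)=F_0+\sum_\tau[v>\tau]$ with at most $87n$ terms. We represent each term of $G$ by nine excitatory neurons in a common state, and each term of $F$ by nine inhibitory neurons. All remaining neurons are kept silent by large levels.

With $k=G_0+k_E/9$ and $l=F_0+k_I/9$, the fields are $h_E=c_E+90u$ and $h_I=c_I+90v$, for some constants $c_E,c_I$. We give the neurons of a term $\tau$ the level $c_\alpha+90\tau-J_{\alpha\alpha}/2$. For an excitatory neuron, the expression in Eq. (2) becomes:

$$
90(u-\tau)+J_{EE}\left(\tfrac12-\nu_i\right).
$$

The first term has modulus at least 45, and the second has modulus 40. The next state is therefore $[u>\tau]$. In the same way, an inhibitory neuron takes the state $[v>\tau]$.

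We start from the state that these indicators assign to a point of the cycle. The network then follows the cycle with period $n(n+3)$, using at most $783n$ neurons of each population. ∎

## S4 Simulation of a Turing Machine by Three Populations

We consider a deterministic Turing machine that runs forever on $m\ge2$ binary cells. Its transition table may depend on the position of the head. The constants in $O(\cdot)$ depend only on its number of states.

We pass from the machine to the network in four steps, each of which encodes configurations injectively. Coding a bit by a complementary pair, and storing separately the two parts of a tape, are standard devices.

### S4.1 A Machine That Reads Only a Count

A *counting machine* has bits $y_1,\ldots,y_{2m}$, a position $p\in\{0,\ldots,2m\}$ and a control state $q$. Bit $j$ lies between positions $j-1$ and $j$. The machine sees only $q$, $p$ and $e=\sum_jy_j-m$. From these it chooses a new control state, an adjacent position and a binary value. It moves to that position and overwrites the crossed bit with that value.

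We store the symbol $\beta$ of cell $c\in\{1,\ldots,m\}$ as $(y_{2c-1},y_{2c})=(\beta,1-\beta)$. A head on cell $c$ corresponds to $p=2c-2$.

A *pass* crosses a cell in two steps and writes a new complementary pair. After its first step, $e$ equals the new value of the crossed bit minus the old one, which reveals the old symbol. After its second step, $e=0$ again.

To simulate a step of the Turing machine, we pass right to learn the symbol, and then left to write the new one. If the head moves right, we pass right again and write the same new symbol. If it moves left, we cross the preceding cell three times, learning its symbol in the first pass and restoring it in the others.

This requires $O(1)$ control states, and $|e|\le1$ throughout. We let the auxiliary part of the control state be blank exactly between simulated steps.

### S4.2 A Tape Whose Bits Flip in Every Round

Next we consider an index $z_r\in\{1,\ldots,Z\}$ and bits $a_j(r),b_j(r)$, for $j=1,\ldots,2m$. They evolve in *rounds* $r$ as follows:

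$$
\begin{aligned}
e_r&=\sum_j\big(a_j(r)+b_j(r)\big)-m,&\qquad a_j(r+1)&=[j\le p(z_{r+1})]\,\big(1-a_j(r)\big),\\
z_{r+1}&=\delta(z_r,e_r),& b_j(r+1)&=[j>p(z_r)]\,\big(1-b_j(r)\big).
\end{aligned}\tag{S4}
$$

The index $z$ records a position $p(z)$, a control state and a phase in $\{0,1,2,3\}$. In phases 1 to 3 it also records the chosen direction and value. We number the indices by increasing position, so that $p$ is nondecreasing and onto, and $2m<Z=O(m)$.

A configuration $(q,p,y)$ is encoded by its index of phase 0, together with $a_j=y_j[j\le p]$ and $b_j=y_j[j>p]$. Then $e_0$ is the value seen by the counting machine.

The map $\delta$ carries out one step of that machine in four rounds. It makes the choice of the machine in phase 0, and advances the phase modulo 4 in every round. It changes the position between rounds $\rho-1$ and $\rho$, where $\rho\in\{1,2\}$ depends as follows on the value $\beta$ to be written on the crossed bit $j$.

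* **Move to the right:** we take $\rho=1+\beta$. Then $a_j$ is zero before round $\rho$, equals 1 at round $\rho$, and alternates afterwards. Hence $a_j(4)=\beta$, while $b_j(4)=0$.
* **Move to the left:** we take $\rho=2-\beta$. Then $b_j$ is zero up to round $\rho$, equals 1 at round $\rho+1$, and alternates afterwards. Hence $b_j(4)=\beta$, while $a_j(4)=0$.

For every other bit, one copy stays zero and the other flips four times. So round 4 encodes the next configuration.

The uncrossed bits contribute $m+e_0-y_j$ to the sum in Eq. (S4) in even rounds, and $m-1-e_0+y_j$ in odd rounds. The crossed bit contributes between 0 and 2. It is also the only bit for which $b_j(r)$ can be nonzero with $j\le p(z_r)$. Therefore, in all rounds:

$$
|e_r|\le3,\qquad\eta_r\overset{\rm def}{=}\sum_{j\le p(z_r)}b_j(r)\in\{0,1\}.\tag{S5}
$$

We set $\delta(z,e)=z$ wherever it has not been specified. Since $\delta$ changes the position by at most one, $|\delta(z,e)-z|=O(1)$.

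### S4.3 Units Coupled Through One Integer

A *unit* has a binary state $x$, a *rest value* $\chi\in\{0,1\}$ and a half-integer threshold $\tau$. It is labelled positive or negative. If $X$ and $Y$ count the active positive and negative units, the dynamics is:

$$
u(t)=u^*+X(t)-Y(t),\qquad
x(t+1)=\begin{cases}[u(t)>\tau]&\text{if }x(t)=\chi,\\ \chi&\text{otherwise,}\end{cases}\tag{S6}
$$

where $u^*$ is a constant. Thus a unit with $\chi=0$ is set to 0 if $u<\tau$ and flips otherwise. A unit with $\chi=1$ is set to 1 if $u>\tau$ and flips otherwise.

We divide the integers $5,\ldots,27Z+4$ into a *low*, a *middle* and a *high* zone, each made of $Z$ blocks of nine integers. On these three zones, for $1\le z\le Z$ and $|e|\le4$, we define:

$$
\begin{aligned}
f(9z+e)&=9Z+9z-m,\\
f(9Z+9z+e)&=18Z-3m,\\
f(18Z+9z-e)&=9\delta(z,e)-9(Z-z)-m-p(z).
\end{aligned}\tag{S7}
$$

Consecutive values of $f$ differ by $O(1)$ inside each zone, and by $O(m)$ at the two boundaries between zones. So the total variation of $f$ is $O(m)$.

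We set $u^*=f(5)$ and introduce three families, with $O(m)$ units altogether.

* **Tape units.** Let $z^{(j)}$ be the smallest index with $p(z)\ge j$. The unit $\mathsf a_j$ has $\chi=0$ and $\tau=9z^{(j)}-\frac92$. The unit $\mathsf b_j$ has $\chi=1$ and $\tau=18Z+9z^{(j)}-\frac92$. Both are positive.
* **Relay units.** For each $z$, there are nine positive units with $\chi=0$ and $\tau=9Z+9z-\frac92$.
* **Control units.** For each jump $f(\tau+\frac12)-f(\tau-\frac12)$, there are as many units of threshold $\tau$ as the modulus of the jump, labelled by its sign. Since $f$ is constant on the middle zone, each such $\tau$ lies below or above that whole zone. We take $\chi=1$ in the first case and $\chi=0$ in the second.

We encode round $r$ at time $3r$. The tape units hold $a_j(r)$ and $b_j(r)$, the relay units are 0, and each control unit holds $[9z_r>\tau]$. We claim that the next three steps are as follows:

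| Time | $\mathsf a_j$ | $\mathsf b_j$ | Active tape units | Active relay units | $u$ |
|---|---|---|---|---|---|
| $3r$ | $a_j(r)$ | $b_j(r)$ | $m+e_r$ | $0$ | $9Z+9z_r+e_r$ |
| $3r+1$ | $1-a_j(r)$ | $1-b_j(r)$ | $3m-e_r$ | $9z_r$ | $18Z+9z_r-e_r$ |
| $3r+2$ | $a_j(r)$ | $1-b_j(r+1)$ | $m+e_r+p(z_r)-\eta_r$ | $9(Z-z_r)$ | $9z_{r+1}+e_r-\eta_r$ |
| $3r+3$ | $a_j(r+1)$ | $b_j(r+1)$ | $m+e_{r+1}$ | $0$ | $9Z+9z_{r+1}+e_{r+1}$ |

We also claim that, at each step, every control unit satisfies:

$$
x(t+1)=[u(t)>\tau].\tag{S8}
$$

Whenever Eq. (S8) holds, $u^*$ and the control units together contribute $f(u(t))$ to $u(t+1)$. Each new value of $u$ in the table then follows by adding Eq. (S7) to the two preceding columns. In the first row this contribution is $f(9z_r)$, by the encoding. We now check the steps in order, using Eq. (S5) to locate $u$.

1. **At time $3r$, $u$ is in block $z_r$ of the middle zone.** All tape units flip, and the relay units with $z\le z_r$ become active. Every control unit is set to its rest value, which agrees with Eq. (S8).
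2. **At time $3r+1$, $u$ is in block $z_r$ of the high zone.** The units $\mathsf a_j$ and the relay units flip. The unit $\mathsf b_j$ is set to 1 if $j\le p(z_r)$, and flips otherwise. The control units are at rest, so Eq. (S8) holds.
3. **At time $3r+2$, $u$ is in block $z_{r+1}$ of the low zone.** The unit $\mathsf a_j$ is set to 0 if $j>p(z_{r+1})$, and flips otherwise. The units $\mathsf b_j$ flip, and the relay units are set to 0. The control units with $\chi=1$ are still at rest, and those with $\chi=0$ are set to 0, so Eq. (S8) holds.

Since $f$ is constant on each low block, the control units hold $[9z_{r+1}>\tau]$ at time $3r+3$. This is the encoding of round $r+1$, so both claims hold for all $r$ by induction. The encoding is injective, because $u(3r)$ determines $z_r$.

### S4.4 Realization by Neurons

We set $\epsilon=1/(27Z)$. Then $\epsilon\in[1/(Cm),1/m]$ for a large enough constant $C$, and for all units and times:

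$$
\frac\epsilon2\le|\epsilon(u-\tau)|<1.\tag{S9}
$$

We represent a unit in state $x$ as follows.

* A positive unit has $\lambda$ neurons of population 0 in state $x$, and $\lambda$ neurons of population 1 in state $1-x$.
* A negative unit has seven neurons of population 1 in state $1-x$, and eight neurons of population 2. These eight are in state $1-x$ for $J^{EEI}$, and in state $x$ for $J^{EEE}$.

This uses $O(\lambda m)$ neurons, and all others are silent. Below, upper signs refer to $J^{EEI}$ and lower signs to $J^{EEE}$. Up to additive constants, the counts are:

$$
k_0=\lambda X,\qquad k_1=-\lambda X-7Y,\qquad k_2=\mp8Y.
$$

Multiplying by the matrices of Tab. (1), we get:

$$
h_0=c_0+\epsilon u,\qquad h_1=c_1-\epsilon u,\qquad h_2=c_2\mp150u,\tag{S10}
$$

where the constants $c_\alpha$ do not depend on the states of the units. We assign the levels as follows:

| Population | Level $\vartheta_i$ | $h_\alpha-J_{\alpha\alpha}\nu_i-\vartheta_i$ |
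|---|---|---|
| 0 | $c_0+\epsilon\tau-J_{00}\chi$ | $\epsilon(u-\tau)+J_{00}(\chi-x)$ |
| 1 | $c_1-\epsilon\tau-80(1-\chi)$ | $-\epsilon(u-\tau)-80(\chi-x)$ |
| 2 | $c_2\mp150\tau-\frac12J_{22}$ | $\mp150(u-\tau)+J_{22}(\frac12-\nu_i)$ |

By Eq. (S9), the expression for population 0 has the sign of $u-\tau$ if $x=\chi$, and the sign of $\chi-x$ otherwise. This is exactly Eq. (S6). The expression for population 1 has the opposite sign, so these neurons take the complementary state.

For population 2, the first term has modulus at least 75 and the second at most 40. These neurons therefore take the state $[u<\tau]$ for $J^{EEI}$, and $[u>\tau]$ for $J^{EEE}$. This is the required state, because every negative unit is a control unit and obeys Eq. (S8).

To each unused neuron we give a level that exceeds by 1 the maximum of its field in Eq. (S10) over $5\le u\le27Z+4$. It then stays silent. By induction, the network represents the units at all times.

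All the expressions in Eq. (2) have modulus at least $\epsilon/2$, which gives the margin in Eq. (4). In each population the levels lie within $O(m)$ of $h_\alpha(0)$. Moreover, $|h_0-h_1|\le2\epsilon X+\epsilon k_2/4=O(1)$. Dividing by $N-1$ gives the stated bounds on the differences between the stimuli.

Finally, we apply the construction to a machine with a fixed number of states that repeatedly adds 1 modulo $2^m$ to its tape. Each of the $2^m$ tape contents occurs infinitely often. Since the encodings are injective, the oscillation eventually reached by the network contains at least $2^m$ distinct states. This proves Theorem 3. ∎

## S5 Classification and Optimality

### S5.1 Polynomial Cases

If $\mathfrak P_E\le1$, Eq. (3) applies. The only other possibility in case 1 of Theorem 4 is a network of exactly two excitatory populations. There we multiply the inequalities in Eq. (2) by $J_{10}>0$ for population 0, and by $J_{01}>0$ for population 1. The dynamics is unchanged and the weights become symmetric, so $\mathcal T\le2$ by [3].

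In either case, we solve the periodicity problem by iterating Eq. (2) up to the bound on the period, and checking whether the initial state returns. This takes polynomial time.

### S5.2 Exponential Cases

If $\mathfrak P_E\ge2$ and $\mathfrak P\ge3$, some three populations have the signs of $J^{EEI}$ or $J^{EEE}$. We give each further population one neuron, weights $\pm1$ according to Dale's law, and a level large enough to keep it silent with the required margin. The other neurons are divided as equally as possible among the three populations. We take $\lambda=15$, so that all weights have modulus at most 100.

Theorem 3 with $m=\lfloor cN\rfloor$, for a small constant $c>0$, gives $\mathcal T_{\max}(N)=2^{\Omega(N)}$. The bound $\mathcal T\le2^N$ gives the other direction.

For Theorem 5 we take instead $m=\lfloor c\min\{N,1/(N\gamma)\}\rfloor$, which is at least 2 for large $N$. The margin is then at least $1/(2CmN)\ge\gamma$, provided $c$ is small. The matching upper bound follows from Eq. (5) and $\mathcal T\le2^N$, because $\ln N\le1/(N\gamma)$. This completes Theorem 5. ∎

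### S5.3 PSPACE-Completeness

The periodicity problem is in PSPACE, since we can iterate Eq. (2) for $2^N$ steps while storing only a counter and a few states.

For hardness, fix a language in PSPACE. It is decided by a fixed deterministic Turing machine on $m$ binary cells, where $m$ is polynomial in the input length and the initial tape is computable in polynomial time. We modify the machine in two ways.

* After accepting, it restores the initial tape and returns to its initial state and position. This takes $O(1)$ additional states, because the transition table may depend on the position.
* After rejecting, it remains forever in a special state.

The initial configuration then recurs infinitely often if and only if the input is accepted.

We apply Sec. (S4), adding silent populations as in SubSec. (S5.2). The network, its rational parameters and the state $\boldsymbol\nu$ that encodes the initial configuration are computable in polynomial time.

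If the input is accepted, the initial configuration recurs, and so does $\boldsymbol\nu$. Conversely, suppose that $\boldsymbol\nu$ has period $\mathcal T$. For every $j\ge0$, the network state at time $12j\mathcal T$ equals $\boldsymbol\nu$ and encodes the counting machine after $j\mathcal T$ steps. By injectivity, the counting machine is then in its initial configuration, whose auxiliary part is blank. The Turing machine thus returns infinitely often to its initial configuration, so the input is accepted. This completes Theorem 4. ∎
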